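# Characterizing the Sets of k-Subwords of a Word

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse problem for subwords asks which sets $A\subseteq\Sigma^k$ are the set of all (not necessarily consecutive) subwords of length $k$ of some word. We solve it for every $k$ and every alphabet. These sets are characterized by a single exchange condition. Equivalently, a word with exactly the subwords $A$ exists as soon as any two required subwords can be obtained while avoiding any two forbidden ones. Neither number can be lowered. We give an algorithm that outputs either a shortest solution or four words that exclude every solution. Its running time is cubic even if $k$ and $\Sigma$ are part of the input and $A$ is given by a deterministic automaton. As a consequence, the classes of Simon's congruence can be learned from queries in polynomial time, with words as hypotheses.

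## 1 Introduction.

An inference method that observes words through a finite set of features raises a basic question: which combinations of features belong to some word? For the $k$-piecewise testable languages of Simon [16], [15], the features are the subwords of length at most $k$. The combinations that occur correspond to the classes of Simon's congruence, of which these languages are the unions.

In their work on learning this family from positive data, Ruiz and García [14] stated the question as the *inverse problem*: given $k$ and a set $A$, determine whether $A$ is the set of $k$-subwords of a word. They noted that $\{ab,ba\}$ is not such a set, and that they knew of no characterization. Day, Fleischmann, Manea and Nowotka [3], referring back to [15], describe a characterization of these sets as a long-standing goal of the theory.

Much is known when a word is given or is assumed to exist. Normal forms can be computed [13], [6], the congruence can be tested in linear time [8], and a word can be recovered from its subwords of a little more than half its length [4]. The number of classes has been estimated [11], and sets of particular cardinalities have been studied [3], [7]. For $k=2$ and words in which every letter is repeated, the inverse problem amounts to Fishburn's characterization of interval orders [5]. We know of no earlier characterization for general $k$, and of no algorithm polynomial in the size of $A$. The related problem in which arbitrary lists of required and forbidden subwords are given is NP-complete [10], even over two letters [12].

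We show in this work that, once every word of length $k$ is either required or forbidden, any inconsistency is already present among four words, whatever $k$ and the alphabet are (Theorem 1). The proof shows that a solution can be written from left to right without backtracking (Theorem 2), and this leads to a polynomial algorithm (Theorems 3 and 4). The last section gives applications to learning from queries, to data with errors and to succinctly described sets.

## 2 Definitions and notation.

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty word and $k\ge1$. We write $x\preceq y$, and say that $y$ *contains* $x$ or that $x$ is a *subword* of $y$, if $x$ results from $y$ by deleting zero or more letters. Let

$$S(y,k)=\{z\in\Sigma^k : z\preceq y\},$$

which is empty if $|y|<k$. We write $x\equiv_k y$ if $x$ and $y$ have the same subwords of length at most $k$. For words of length at least $k$ this is the same as $S(x,k)=S(y,k)$.

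Let $A\subseteq\Sigma^k$. A word $y$ is a *solution* for $A$ if $S(y,k)=A$, and it is *admissible* if $S(y,k)\subseteq A$. A pair $(P,N)$ of sets of words is *consistent* if some word contains every member of $P$ and no member of $N$.

**Properties:**

1. Subwords of admissible words are admissible.
2. A word of length $k$ is admissible iff it belongs to $A$. Shorter words are always admissible.
3. If $A\neq\emptyset$ has solutions, they form one class modulo $\equiv_k$.

We use two published results, neither of them in Section 3. First, given $y$ and $k$, a shortest word $y'\equiv_k y$ can be computed in time $O(|\Sigma|\,|y|)$ [6]. Second, Angluin's algorithm [1] learns a regular language from membership and equivalence queries in time polynomial in $|\Sigma|$, the size of its minimal DFA and the length of the longest counterexample. Its hypotheses are DFAs no larger than the minimal one.

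## 3 Sets of k-Subwords. The Exchange Condition.

Suppose that $y$ contains $uav$ and $u'bv'$, where $a$ and $b$ are different letters. The displayed letters occupy different positions of $y$, so one of them comes first. Therefore

$$uav\preceq y,\quad u'bv'\preceq y,\quad a\ne b\quad\Longrightarrow\quad uabv'\preceq y\ \text{ or }\ u'bav\preceq y. \tag{1}$$

We say that $A$ satisfies the *exchange condition* if the following holds.

> **(E)** Whenever $uav\in A$ and $u'bv'\in A$, with $a$ and $b$ different letters, at least one of the words $uabv'$ and $u'bav$ is admissible.

For example, $\{ab,ba\}$ violates (E), because neither $aba$ nor $bab$ is admissible.

**Theorem 1.** *For every $k\geq1$, every $\Sigma$ and every $A\subseteq\Sigma^k$, the following are equivalent:*

1. *$A=S(y,k)$ for some word $y$.*
2. *Every pair $(P,N)$ with $P\subseteq A$, $N\subseteq\Sigma^k-A$ and $|P|,|N|\le2$ is consistent.*
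3. *$A$ satisfies the exchange condition.*

Clearly 1 implies 2. If (E) fails for $uav$ and $u'bv'$, there are $z_1,z_2\in\Sigma^k-A$ with $z_1\preceq uabv'$ and $z_2\preceq u'bav$. By (1), the pair $(\{uav,u'bv'\},\{z_1,z_2\})$ is inconsistent. We call such a pair an *obstruction*. Thus 2 implies 3.

It remains to prove that 3 implies 1. The empty set has the solution $\lambda$, so we assume that $A\ne\emptyset$.

### 3.1 Viable prefixes

Let $p$ be a word and $z\in A$. Write $z=ut$, where $u$ is the longest prefix of $z$ that is a subword of $p$. We call $t$ the *remainder* of $z$ after $p$. The *remainders of $p$* are the words obtained in this way as $z$ ranges over $A$.

The remainder of $z$ after $pa$ is obtained from its remainder after $p$ by erasing the first letter if that letter is $a$. Otherwise it is unchanged.

We say that $p$ is *viable* if $pt$ is admissible for every remainder $t$ of $p$. The empty word is viable, since its remainders are the words of $A$. The following result therefore completes the proof of Theorem 1.

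**Theorem 2.** *If $A\neq\emptyset$ satisfies (E), then the viable words are exactly the prefixes of the solutions.*

Until the end of its proof we assume (E) and fix a viable word $p$. A letter $a$ is *pending* if some remainder of $p$ begins with $a$. For a pending letter $a$ we define

$$U_a=\{u : |u|\le k-1,\ u\preceq p,\ ua\not\preceq p\},$$

$$T_a=\{v : v\preceq t \text{ for some remainder } at \text{ of } p\}.$$

Both sets are nonempty, and $T_a$ is closed under subwords. They are related as follows:

$$\text{if } u\in U_a \text{ and } |uav|=k, \text{ then }\quad uav\in A\iff v\in T_a. \tag{2}$$

Indeed, if $uav\in A$, then its remainder is $av$. Conversely, if $v\preceq t$ and $at$ is a remainder, then $uav$ is a subword of the admissible word $pat$.

Let

$$m=\max(0,\,k-1-|p|),\qquad \ell_a=k-1-\min_{u\in U_a}|u|,\qquad h_a=\max_{v\in T_a}|v|.$$

(The number $k-\ell_a$ is the $x$-coordinate, in the sense of [6], of the last position of $pa$.) Every remainder $at$ satisfies $m\le|t|\le\ell_a$. Hence $m\le h_a\le\ell_a$.

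If $u\in U_a$, $u\preceq u'\preceq p$ and $|u'|\le k-1$, then $u'\in U_a$. Starting from a shortest word of $U_a$ and inserting letters of $p$ one at a time, we can therefore fix words

$$u_{a,j}\in U_a\quad(m\le j\le\ell_a),\qquad |u_{a,j}|=k-1-j,\qquad u_{a,i}\preceq u_{a,j}\ \text{ for } i\ge j .$$

By (2), a word $v$ of length $j\in[m,\ell_a]$ belongs to $T_a$ iff $u_{a,j}\,a\,v\in A$.

**Lemma 1.** *Every word of $T_a$ is a subword of a word of $T_a$ of length $h_a$.*

*Proof:* Every word of $T_a$ is a subword of a word of $T_a$ of length at least $m$. So it suffices to extend by one letter a word $t\in T_a$ of length $j$, where $m\le j<h_a$.

The set $T_a$ has words of length $j+1$. Among them, choose $t'$ having the longest common prefix with $t$. If $t$ is a prefix of $t'$, we are done. Otherwise $t=rcs$ and $t'=rds'$, with different letters $c$ and $d$. The words $(u_{a,j}\,ar)\,c\,s$ and $(u_{a,j+1}\,ar)\,d\,s'$ belong to $A$. By (E), one of

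$$u_{a,j}\,a\,rcds',\qquad u_{a,j+1}\,a\,rdcs$$

is admissible.

If the first were admissible, its subword $u_{a,j+1}\,a\,rcs'$, of length $k$, would belong to $A$. Then $rcs'\in T_a$, against the choice of $t'$. So the second is admissible. It has length $k$, whence $rdcs\in T_a$, and this word contains $t$. ∎

We say that a word $x$ *fits* the pending letter $a$ if every subword of $x$ of length at most $\ell_a$ belongs to $T_a$. Subwords of a word that fits $a$ also fit $a$. We need two observations:

$$\text{if } m\le j\le\ell_a,\ |x|\ge j \text{ and } u_{a,j}\,a\,x \text{ is admissible, then } x \text{ fits } a; \tag{3}$$

$$\text{if } x \text{ fits } a \text{ and } px \text{ is admissible, then } pax \text{ is admissible.} \tag{4}$$

For (3), let $v\preceq x$ with $|v|\le\ell_a$. Enlarging $v$ inside $x$ if necessary, we may suppose that its length $i$ satisfies $j\le i\le\ell_a$. Then $u_{a,i}\,av$ is a subword of length $k$ of $u_{a,j}\,ax$, so $v\in T_a$.

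For (4), a subword of length $k$ of $pax$ that is not a subword of $px$ has the form $uav$ with $u\in U_a$ and $v\preceq x$. Then $|v|\le\ell_a$, so $v\in T_a$, and $uav\in A$ by (2).

**Lemma 2.** *Let $a\ne b$ be pending letters, $t\in T_a$ and $t'\in T_b$. Then $bt'$ fits $a$, or $at$ fits $b$.*

*Proof:* By Lemma 1 we may suppose that $|t|=h_a$ and $|t'|=h_b$. By symmetry, let $h_a\ge h_b$.

Assume that $at$ does not fit $b$, and take $v\preceq at$ with $|v|\le\ell_b$ and $v\notin T_b$. No word of length $h_b+1$ belongs to $T_b$, so by shortening $v$ we may suppose that $|v|\le h_b+1$.

Let $j=\min(h_a,h_b+1)$. Then $m\le h_b\le j\le\ell_a$. An occurrence of $v$ in $at$ uses at most $j$ positions of $t$. So there is a word $t_0\preceq t$ of length $j$ with $v\preceq at_0$, and $at_0$ does not fit $b$.

The words $u_{a,j}\,a\,t_0$ and $u_{b,h_b}\,b\,t'$ belong to $A$. By (E), one of

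$$u_{a,j}\,a\,bt',\qquad u_{b,h_b}\,b\,at_0$$

is admissible. Since $|at_0|\ge h_b$ and $at_0$ does not fit $b$, (3) excludes the second. So the first is admissible. Since $|bt'|=h_b+1\ge j$, (3) shows that $bt'$ fits $a$. ∎

Given different pending letters $a$ and $b$, we say that $b$ *blocks* $a$ if there is $t\in T_b$ such that $bt$ does not fit $a$.

**Lemma 3.** *The blocking relation has no cycles.*

*Proof:* By Lemma 2, two letters cannot block each other. Suppose that there is a cycle, and take a shortest one. Its length is at least three. Let $a$ be a letter on it with $\ell_a$ maximum. Let $b$ and $c$ be the two letters before $a$ on the cycle, so that $c$ blocks $b$ and $b$ blocks $a$. These three letters are different.

As $c$ blocks $b$, there are $t\in T_c$ and $v\preceq ct$ with $|v|\le\ell_b$ and $v\notin T_b$. The word $av$ does not fit $b$. If $v$ belonged to $T_a$, then $a$ would block $b$, which is impossible. Hence $v\notin T_a$. Since $|v|\le\ell_b\le\ell_a$, the word $ct$ does not fit $a$. Thus $c$ blocks $a$, and omitting $b$ gives a shorter cycle. ∎

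*Proof of Theorem 2:* If $ps$ is a solution, every remainder of $p$ is a subword of $s$. So $p$ is viable.

Conversely, let $p$ be viable. We use induction on the sum, over $z\in A$, of the length of the remainder of $z$. If the sum is zero, then $p$ is admissible and contains every word of $A$, so it is a solution.

Otherwise there are pending letters, and by Lemma 3 one of them, say $a$, is blocked by no other. We check that $pa$ is viable. A remainder $x$ of $pa$ is of one of three kinds.

- The word $ax$ is a remainder of $p$. Then $pax$ is admissible because $p$ is viable.
- The word $x=bt$ is a remainder of $p$, with $b\ne a$. Then $px$ is admissible and $x$ fits $a$, so $pax$ is admissible by (4).
- The word $x$ is empty. As $a$ is pending, $pa$ is a prefix of an admissible word $pat$.

The sum is smaller for $pa$ than for $p$. By induction, $pa$ is a prefix of a solution, and so is $p$. ∎

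### 3.2 Optimality. Subwords of length at most k

Neither bound in condition 2 of Theorem 1 can be lowered when $k\ge2$ and $|\Sigma|\ge2$. There are sets without solutions, such as $\{a^k,b^k\}$. On the other hand, *every* pair of disjoint sets $P,N\subseteq\Sigma^k$ with $|P|\le1$ or $|N|\le1$ is consistent.

If $|P|\le 1$, the only word of $P$, or $\lambda$, shows this. For the other case it suffices to find, for each $z=a_1\dots a_k$, a word that misses only $z$. Such words are studied in [7], and the following one will do. Let $\pi_i$ list the letters of $\Sigma-\{a_i\}$, and let

$$y_z=\pi_1\pi_1a_1\,\pi_2\pi_2a_2\cdots\pi_{k-1}\pi_{k-1}a_{k-1}\,\pi_k. \tag{5}$$

The leftmost occurrence of $a_1\dots a_{k-1}$ uses the displayed letters, so $z\not\preceq y_z$. If $z'\in\Sigma^k$ first differs from $z$ at position $i$, we place its first $i-1$ letters on the displayed ones and its $i$-th letter in the first copy of $\pi_i$. For $i\le j<k$, we place its $(j+1)$-th letter in $\pi_ja_j$. Hence $S(y_z,k)=\Sigma^k-\{z\}$.

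The characterization also holds when the shorter subwords are listed.

**Corollary 1.** *A set $B\subseteq\Sigma^{\le k}$ is the set of all subwords of length at most $k$ of some word iff every pair $(P,N)$ with $P\subseteq B$, $N\subseteq\Sigma^{\le k}-B$ and $|P|,|N|\le2$ is consistent.*

*Proof:* Necessity is clear. If the condition holds, then $\lambda\in B$ and $B$ is closed under subwords. Let $j$ be the greatest length of a word of $B$.

Let $t\in B$ with $|t|<j$. Choose $t'\in B$ of length $|t|+1$ having the longest common prefix with $t$. Either $t$ is a prefix of $t'$, or $t=rcs$ and $t'=rds'$ with $c\ne d$. In the second case $(\{t,t'\},\{rcs',rdcs\})$ is inconsistent by (1). The choice of $t'$ gives $rcs'\notin B$, so $rdcs\in B$. In both cases $t$ has a longer superword in $B$. Hence $B$ consists of the subwords of the words of $B\cap\Sigma^j$.

If $j=k$, we apply Theorem 1 to $B\cap\Sigma^k$. If $j<k$, two different words $rcs,rds'\in B\cap\Sigma^j$, with $c\neq d$, would force $rcds'$ or $rdcs$ into $B$, by (1). These have length $j+1$. So $B\cap\Sigma^j$ has a single word, and it is the word sought. ∎

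Let $L_z$ be the language of the words that contain $z$. The languages $L_z$ with $|z|\le k$ generate the Boolean algebra of $k$-piecewise testable languages. Corollary 1 gives a presentation of this algebra. Every Boolean relation among the generators is a propositional consequence of the valid inclusions $\bigcap_{x\in P}L_x\subseteq\bigcup_{z\in N}L_z$ with $P,N\subseteq\Sigma^{\le k}$ and $|P|,|N|\le2$.

## 4 Shortest Word with a Given Set of k-Subwords. Reconstruction Algorithm.

A set of $k$-subwords can be exponentially larger than the word it comes from. We therefore let the nonempty set $A\subseteq\Sigma^k$ be given by a partial DFA $(Q,\Sigma,\delta,q_0,F)$ with $M$ transitions and no useless states. A list is the particular case of a prefix tree, with $M\le k|A|$. Letters that do not occur in $A$ are discarded, so $k\le M$, $|\Sigma|\le M$ and $|Q|\le M+1$.

All words that reach a given state have the same length, the *level* of the state. We add rejecting states $\bot_1,\dots,\bot_k$, with $\bot_i$ at level $i$. Whenever $r$ is at level $i<k$ and $\delta(r,a)$ is undefined, we set $\delta(r,a)=\bot_{i+1}$. Then $\delta(q_0,z)=\bot_k$ iff $z\in\Sigma^k-A$. By *transition* we always mean one of the $M$ original ones.

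For a transition $e=(q,a,q')$ and a word $p$, let

$$In(e)=\{ua:\delta(q_0,u)=q\},\qquad Out(e)=\{av:\delta(q',v)\in F\},$$

$$Done(p)=\{e : p \text{ contains every word of } In(e)\},$$

$$Reach(p)=\{\delta(q_0,u) : u\preceq p,\ |u|\le k\}.$$

A transition $(q,a,q')$ is *ready* for $p$ if it is not in $Done(p)$ but all the transitions entering $q$ are. A state $r$ *conflicts* with $e$ if $\delta(r,v)=\bot_k$ for some subword $v$ of a word of $Out(e)$.

**Properties:** These follow directly from the definitions.

1. $Done(\lambda)=\emptyset$, and $Done(pa)$ consists of $Done(p)$ and the transitions with label $a$ that are ready for $p$. In particular, it depends only on $Done(p)$ and $a$.
2. $Reach(\lambda)=\{q_0\}$ and $Reach(pa)=Reach(p)\cup\delta(Reach(p),a)$.
3. The word $p$ contains every word of $A$ iff $Done(p)$ includes all transitions. It is admissible iff $\bot_k\notin Reach(p)$.
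4. All words $px$ with $x\in Out(e)$ are admissible iff no state of $Reach(p)$ conflicts with $e$.

We call a pair $(D,R)$, formed by a set of transitions and a set of states, *safe* if $\bot_k\notin R$ and no state of $R$ conflicts with a transition outside $D$. The $k$-Subword Inversion algorithm ($k$-SWI) is shown in Figure 1.

```
Input:  DFA without useless states for a nonempty set A ⊆ Σ^k
Output: a shortest word y with S(y,k) = A, or "no solution"
Method:
 1. compute the conflict relation;
 2. p = λ;  D = ∅;  R = {q0};
 3. While some transition is not in D do
 4.     For every letter a that labels a ready transition do
 5.         D_a = D ∪ {ready transitions with label a};
 6.         R_a = R ∪ δ(R,a)
 7.     EndFor;
 8.     If none of these pairs (D_a,R_a) is safe
 9.         then return "no solution"
10.     EndIf;
11.     choose a such that (D_a,R_a) is safe;
12.     p = pa;  D = D_a;  R = R_a
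13. EndWhile;
14. return a shortest word y ≡_k p, computed as in [6]
EndMethod.
```

**Fig. 1.** Algorithm $k$-SWI.

### 4.1 Example of run

Let $k=3$ and let $A=\{aab,aba,abb,bab\}$ be given by its prefix tree. In a tree, the labels of the ready transitions are the pending letters. Safety is the same as viability (Lemma 4 below), so we can describe the run by means of remainders.

| $p$ | Nonempty remainders | Rejected letter | Appended letter |
|---|---|---|---|
| $\lambda$ | $aab,\ aba,\ abb,\ bab$ | $b$, as $baa\preceq b\cdot aab$ | $a$ |
| $a$ | $ab,\ ba,\ bb,\ bab$ | $a$, as $aaa\preceq aa\cdot ba$ | $b$ |
| $ab$ | $a,\ b,\ ab$ | $b$, as $bba\preceq abb\cdot a$ | $a$ |
| $aba$ | $b$ | none | $b$ |

The output is $abab$.

If $abb$ is removed from $A$, both letters are rejected at the first step. There is now an obstruction: every word containing $aab$ and $bab$ contains $abb$ or $baa$.

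## 5 Correctness and time complexity

### 5.1 Correctness of the algorithm

**Lemma 4.** *A word $p$ is viable iff $(Done(p),Reach(p))$ is safe.*

*Proof:* Let the pair be safe. Then $p$ is admissible. If $t$ is the nonempty remainder of $ut\in A$, the transition $e$ that reads the first letter of $t$ is not in $Done(p)$, and $t\in Out(e)$. So $pt$ is admissible.

Let $p$ be viable. Since $A\ne\emptyset$, it is admissible. If $e\notin Done(p)$, choose $ua\in In(e)$ with $ua\not\preceq p$. For every $av\in Out(e)$, the remainder of $uav\in A$ has $av$ as a suffix. So $pav$ is admissible, and no state of $Reach(p)$ conflicts with $e$. ∎

**Lemma 5.** *If $p$ is a prefix of a solution but is not a solution, then some transition ready for $p$ has a label $a$ such that $pa$ is a prefix of a solution.*

*Proof:* Let $pas$ be a shortest solution beginning with $p$. If no transition with label $a$ were ready, then $Done(pa)=Done(p)$, and so $Done(pas)=Done(ps)$ by Property 1. The admissible word $ps$ would contain all of $A$, and it would be a shorter solution. ∎

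**Theorem 3.** *Algorithm $k$-SWI stops after at most $M$ iterations. It returns a shortest solution if there is a solution, and "no solution" otherwise. In particular, a shortest solution has length at most $M$.*

*Proof:* The algorithm maintains $D=Done(p)$ and $R=Reach(p)$. Each completed iteration enlarges $D$, and $p$ is always viable by Lemma 4. If the loop ends normally, $p$ is admissible and contains all of $A$. So it is a solution, and line 14 returns a shortest one.

Suppose that $A$ has a solution. Then (E) holds, and by Theorem 2 the current word $p$ is a prefix of a solution, whatever choices were made in line 11. While some transition is outside $D$, Lemma 5 gives the label $a$ of a ready transition such that $pa$ is viable. By Lemma 4, line 9 is never reached. ∎

### 5.2 Time complexity

**Theorem 4.** *In time $O(M^3)$ one can compute either a shortest solution for $A$ or an obstruction. The constant does not depend on $k$ or $\Sigma$.*

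*Proof:* For a state $r$ and $q\in Q$, let $C(r,q)$ mean that some subword of a word accepted from $q$ leads from $r$ to $\bot_k$. Then:

- $C(r,q)$ holds iff $r=\bot_k$ or $r$ conflicts with a transition leaving $q$;
- $r$ conflicts with $(q,a,q')$ iff $C(r,q')$ holds, or $\delta(r,a)$ is defined and $C(\delta(r,a),q')$ holds.

Taking the states $q$ by decreasing level, line 1 costs $O(M^2)$.

In each iteration we scan the conflict table once. For each state $r$ we record the letters $a$ such that every transition outside $D$ that conflicts with $r$ is ready and has label $a$. These are all the letters, one letter, or none. Each pair $(D_a,R_a)$ can then be tested in time $O(M)$. So an iteration costs $O(M^2)$, and the loop costs $O(M^3)$. Line 14 costs $O(M^2)$.

Suppose that there is no solution, so that (E) fails. Say that a transition $e$ *cannot precede* a transition $f$ if some word of $In(e)\,Out(f)$ is not admissible. The words leading to a transition and the words following it can be chosen independently. Therefore (E) fails iff there are two transitions with different labels, neither of which can precede the other.

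The sets $R_e=\bigcup_{x\in In(e)}Reach(x)$ are computed by increasing level in time $O(M^2)$, using Property 2 and forming one union at each state. The transition $e$ cannot precede $f$ iff some state of $R_e$ conflicts with $f$. So all pairs can be examined in time $O(M^3)$. Tracing back the two computations gives the four words. ∎

## 6 Applications.

### 6.1 Learning a class from queries

Let $k$ and $\Sigma$ be known, and let $y$ be an unknown word of length $n\ge k$. A *subword query* asks whether a given $z\in\Sigma^k$ is a subword of $y$. An *equivalence query* proposes a word $y'$. The answer is either that $S(y',k)=S(y,k)$, or a word in the symmetric difference of these sets.

Subword queries alone are not enough for efficient learning. For $|\Sigma|\ge2$, distinguishing the words $y_z$ of (5), which have length less than $2k|\Sigma|$, takes $|\Sigma|^k-1$ queries in the worst case. Below we use obstructions as certificates, in the manner of Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [9].

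**Theorem 5.** *A shortest word $y'\equiv_k y$ can be found with subword and equivalence queries in time polynomial in $n$, $k$ and $|\Sigma|$.*

*Proof:* The set $S(y,k)$ has a DFA with at most $kn+2$ states. A state records the length of the word read and the position where its leftmost occurrence in $y$ ends. We run Angluin's algorithm on this language. Its membership queries are answered by subword queries, or negatively if the length is not $k$.

Let $H$ be one of its hypotheses. If $H$ accepts a word of length different from $k$, a shortest such word is a counterexample of polynomial length. Otherwise we apply Theorem 4 to $L(H)$, taking the solution $\lambda$ if $L(H)$ is empty.

If we obtain a shortest solution $y'$, we propose it. Either the process ends, or the answer is a counterexample to $H$. If we obtain an obstruction, we ask about its words. As the pair is inconsistent, $H$ misclassifies at least one of them, and this is a counterexample. Each hypothesis is thus handled in polynomial time. ∎

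### 6.2 Data with errors

**Theorem 6.** *Given a list $A\subseteq\Sigma^k$ and $d\ge1$, one can find a word $y$ such that $S(y,k)$ and $A$ differ in at most $d$ words, or decide that there is none, in time $O(4^d k^3(|A|+d)^3)$.*

*Proof:* We use the standard bounded search for obstructions of bounded size (see [2]). If the current set has no solution, Theorem 4 gives an obstruction. Every set that has a solution differs from the current set on one of its at most four words. We try changing the membership of each of them in turn, and continue to depth $d$. The search has $O(4^d)$ nodes, and each set examined has at most $|A|+d$ words. ∎

### 6.3 Succinctly described sets

Unless P = NP, Theorem 4 does not extend to nondeterministic automata. Theorem 1 gives the exact complexity in that case, and also for circuits.

**Theorem 7.** *For sets $A\subseteq\{0,1\}^k$ given by a nondeterministic automaton, or by a Boolean circuit with $k$ inputs, the inverse problem is coNP-complete.*

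*Proof:* By Theorem 1, a set without solutions has an obstruction. Given the factorizations $uav$ and $u'bv'$ and the words $z_1,z_2$, it can be verified with four membership tests and two subword tests. So the problem is in coNP.

Given a formula $\varphi$ in disjunctive normal form with $n$ variables, let $k=n+2$ and

$$A=\{01,10\}\{0,1\}^n\ \cup\ \{00,11\}\{w\in\{0,1\}^n : w \text{ satisfies }\varphi\}.$$

Both kinds of description of $A$ can be built in polynomial time. If $\varphi$ is a tautology, then $(01)^k$ is a solution. If $w$ falsifies $\varphi$, then $01w$ and $10w$ belong to $A$, while neither $010w$ nor $101w$ is admissible, so (E) fails. Deciding whether $\varphi$ is a tautology is coNP-complete, and the result follows. ∎
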